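# Computational complexity of second and higher order directional derivatives in convex polynomial parametric programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of computing directional derivatives of the optimal solution and the optimal value of a convex parametric program. The data are rational polynomials of fixed degree, and a rational reference solution is given at which the Mangasarian–Fromovitz and strong second-order conditions hold. Suppose that the rank of each family of active gradients rises by at most $\kappa$ nearby. Then a derivative of order $k$, when it exists, can be computed to $b$ binary places in time $(N+k)^{O(\kappa+1)}b^{O(1)}$, where $N$ is the input length. For binary output, the exponent must grow linearly in $\kappa$, already for $k=2$. Under constant rank, all orders can be computed exactly in polynomial time.

With no bound on $\kappa$, the first derivative of the solution can still be approximated in polynomial time. However, distinguishing a second derivative equal to $0$ from one equal to $1$ is polynomial-time equivalent to finding the sign of a coordinate of the minimizer of a maximum of strongly convex quadratics. This problem is at least as hard as PosSLP and mean payoff games, and at most as hard as exact second-order cone feasibility. Higher orders are no harder: approximating an existing derivative of any order, truncated to a prescribed range, reduces to the second-order case.

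**Keywords:** Parametric programming, sensitivity analysis, non-unique multipliers, constant rank, computational complexity

**AMS subject classifications.** 90C31, 90C60, 90C25, 68Q17

## 1. Introduction

This paper concerns the parametric program

$$(P_x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,$$

with variable $y\in\mathbb R^m$, $p$ inequalities and $q$ equations. Its optimal solution is written $y(x)$ and its optimal value $\phi(x)$. The directional derivatives $y',y'',\dots$ in a direction $d_x$ are the coefficients of $t,t^2,\dots$ in the expansion of $y(x+td_x)$ as $t\downarrow0$, and likewise for $\phi$. They serve to predict solution paths and to test optimality in bilevel programs. General accounts are given by Bonnans and Shapiro [7] and Pacaud [16].

When multipliers are not unique, the usual hypotheses are the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong second-order sufficient condition. Under these hypotheses Kojima [13] proved continuity of the solution, and Shapiro [19] and Dempe [8] described $y'$. After adding the constant rank constraint qualification (CRCQ), Liu [14] obtained piecewise smoothness, and Ralph and Dempe [17] computed $y'$ from one linear and one quadratic program. Khatana and Panda [12] proposed a second such pair of programs for $y''$, assuming CRCQ and convexity. Liu, Xu and Zhang [15] used second directional derivatives in optimality conditions for bilevel programs.

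The construction in [12] raises a question. Can such derivatives be computed efficiently at every order, and how much of the constant rank condition does this require?

The closest complexity results known to us concern exact feasibility problems. Allender et al. [3] introduced PosSLP, the problem of deciding whether the integer computed by an arithmetic circuit is positive, and reduced the sum-of-square-roots problem to it. Tarasov and Vyalyi [20] encoded the comparison of circuits in semidefinite feasibility. Barvinok [5] and Grigoriev and Pasechnik [10] gave polynomial algorithms for systems with a fixed number of quadratic equations.

We answer the question for convex programs with rational polynomial data of fixed degree, at a given rational solution satisfying MFCQ and the strong second-order condition. Let $\kappa$ bound the rise in rank of the families of active gradients, so that CRCQ is the case $\kappa=0$.

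- For fixed $\kappa$, every derivative that exists can be approximated in time polynomial in the input length, the order and the number of digits. For $\kappa=0$ all derivatives exist and are computed exactly (Theorem 3.1). For binary output, the linear dependence of the exponent on $\kappa$ is unavoidable (Example 5.1).
- For unrestricted $\kappa$, the derivatives $y',\phi',\phi''$ can be approximated in polynomial time (Proposition 2.1). The next ones, $y''$ and $\phi'''$, are as hard as an exact sign problem for convex quadratic min-max programs, even when the answer is known to be $0$ or $1$ (Theorem 5.1). PosSLP and mean payoff games reduce to this sign problem (Theorem 4.1).
- The difficulty does not increase again. Comparing an existing derivative of any order with a rational number different from it reduces to one second derivative of a program with quadratic data (Theorem 5.1).

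Section 2 fixes the setting and recalls the known results that are used. Section 3 treats bounded $\kappa$. Section 4 studies the sign problem, and Section 5 uses it to treat unrestricted $\kappa$.

## 2. Preliminaries

For $\lambda=(u,v)\in\mathbb R^p\times\mathbb R^q$, the Lagrange function is $L=f+u^Tg+v^Th$. A multiplier at a feasible point satisfies $\nabla_yL=0$, $u\ge0$ and $u^Tg=0$.

**Notations**

- $U$ is the multiplier set at the reference point $(x^0,y^0)$, and $J(u):=\{i:u_i>0\}$.
- $|\cdot|$ is the Euclidean or Frobenius norm, and $|\cdot|_\infty$ is the maximum norm. For symmetric matrices, $\langle A,B\rangle:=\operatorname{tr}AB$.
- The *length* of a rational object is the length of its binary encoding. The object is *short* if its length is bounded by a fixed polynomial in the length of the input. The order $k\ge1$ and the precision $b\ge1$ are given in unary.
- The *pieces* of a maximum of functions are the functions being maximized. A sum of maxima is regarded as one maximum, whose pieces are all sums of one piece from each term.

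**Assumptions**

The labels correspond to those of [12]. The integer $D\ge2$ is fixed, and constants in complexity bounds may depend on it.

- **(A1)** $f,g,h$ are rational polynomials of degree at most $D$. The point $x^0$, the direction $d_x$ and an optimal solution $y^0$ of $P_{x^0}$ are rational and are given.
- **(A2)** At $(x^0,y^0)$ the gradients $\nabla_yh_j$ are independent, and some $d$ satisfies $\nabla_yh\,d=0$ and $\nabla_yg_i\,d<0$ for all active $i$.
- **(A3)** At $(x^0,y^0)$, $d^T\nabla^2_{yy}L\,d>0$ for every $(u,v)\in U$ and every $d\neq0$ with $\nabla_yh\,d=0$ and $\nabla_yg_i\,d=0$ for $i\in J(u)$.
- **(A4$_\kappa$)** For every set $W$ of active indices, the rank of $\big((\nabla_yg_i)_{i\in W},\nabla_yh\big)$ at all points near $(x^0,y^0)$ exceeds its rank at $(x^0,y^0)$ by at most $\kappa$. The least such $\kappa$ is the *rank jump*.
- **(A5)** For every $x$, the functions $f$ and $g_i$ are convex in $y$, and $h$ is affine in $y$.

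An *instance* consists of data satisfying A1–A3 and A5, together with a rational polynomial $F(x,y)$ of degree at most $D$. Its length is denoted by $N$. Algorithms are not required to verify the assumptions. Put

$$\psi(t):=F\big(x^0+td_x,\ y(x^0+td_x)\big).$$

We say that the derivative $\psi_k$ *exists* if

$$\psi(t)=\psi_0+\psi_1t+\dots+\psi_kt^k+o(t^k)\qquad(t\downarrow0).$$

The choices $F=y_i$ and $F=f$ give the derivatives of the solution and of the value, normalized as in [12]. One may also take for $F$ the upper-level objective of a bilevel program.

We substitute $x=x^0+td_x$, move $y^0$ to the origin and delete the inactive constraints. This takes polynomial time, preserves the assumptions, and leaves the solution unchanged for small $t$, apart from the translation. From now on the parameter is the scalar $t$, $z:=(t,y)$, and $g(0)=0$, $h(0)=0$.

**Theorem 2.1.**

*(i) For small $t$, an instance has a unique solution $y(t)$, and $y(t)\to0$. Multipliers at $y(t)$ exist, and their distance from the polytope $U$ tends to zero uniformly.*

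*(ii) Let $\mathcal K^1$ and $S^1\subseteq U$ be the primal and dual solution sets of*

$$\min_d\ \{\nabla_zf(0)(1,d):\ \nabla_zg(0)(1,d)\le0,\ \nabla_zh(0)(1,d)=0\}.$$

*Then $\phi'$ is the value of this linear program. Moreover, $\phi''$ is the minimum value and $y'$ is the unique minimizer on $\mathcal K^1$ of*

$$\zeta(d):=\max_{\lambda\in S^1}\tfrac12(1,d)^T\nabla^2_{zz}L(0,\lambda)(1,d).$$

*In particular, $y(t)=O(t)$.*

*(iii) A convex function on $\mathbb R^m$ that can be evaluated in polynomial time at rational points can be minimized over a nonempty rational polytope, with error $2^{-b}$ in the value, in polynomial time.*

*(iv) Consider an existential formula over the reals with $n$ quantified variables and at most two free variables. Suppose that it involves $r$ integer polynomials of degree at most $d$, where $d\ge2$, with coefficients of length at most $\beta$. It is equivalent to a quantifier-free formula involving $(rd)^{O(n+1)}$ integer polynomials of degree $d^{O(n+1)}$ with coefficients of length $\beta d^{O(n+1)}$.*

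*Proof.* Part (i) follows from [13], convexity, and the local boundedness of multipliers under MFCQ. For (ii), see [19] and [7, Section 5.2]. Part (iii) is the ellipsoid method [11, Section 4.3], applied in the affine hull of the polytope. Part (iv) is a case of [6, Theorem 14.16]. □

We use the augmented functions

$$\tilde f:=f+|h|^2,\qquad \tilde g_i:=g_i+g_i^2,\qquad \tilde L:=\tilde f+u^T\tilde g+v^Th,\qquad H(\lambda):=\tfrac12\nabla^2_{yy}\tilde L(0,\lambda).$$

By complementarity, every multiplier $\lambda$ at $y(t)$ satisfies

$$\nabla_y\tilde L(t,y(t),\lambda)=0,\qquad \tilde L(t,y(t),\lambda)=\phi(t).\tag{1}$$

**Lemma 2.1.** *Short numbers $M\ge1$ and $\gamma,\rho\in(0,1]$ with the following properties can be computed in polynomial time. Every $\lambda\in U$ satisfies*

$$|\lambda|<M,\qquad H(\lambda)\succ\gamma I.\tag{2}$$

*If $|t|,|y|\le\rho$, then $|g_i|,|h_j|\le1$, and $\nabla^2_{yy}\tilde L(t,y,\lambda)\succeq\gamma I$ for every $\lambda$ satisfying (2).*

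*Proof.* At the origin,

$$H(\lambda)=\tfrac12\nabla^2_{yy}L+\sum_iu_i\nabla_yg_i^T\nabla_yg_i+\nabla_yh^T\nabla_yh.$$

For $\lambda\in U$, the three terms are positive semidefinite by A5, and their common kernel is trivial by A3. The vertices of $U$ are short. The least eigenvalue of a short positive definite matrix has a short positive lower bound, obtained from its determinant and trace. These bounds depend only on $N$. Since $H$ is affine, (2) extends from the vertices to $U$. Finally, $\rho$ is obtained from coefficient bounds for the derivatives of the data. □

By Theorem 2.1(i), all multipliers at $y(t)$ satisfy (2) for small $t$. We put $M':=2(p+q+1)M$ and $K:=2k+2$.

**Proposition 2.1.** *For every instance, $y'$, $\phi'$ and $\phi''$ can be computed with error $2^{-b}$ in time polynomial in $N$ and $b$.*

*Proof.* Linear programming gives $\phi'$, $\mathcal K^1$ and $S^1$. By complementary slackness, replacing $L$ by $\tilde L$ does not change $\zeta$ on $\mathcal K^1$. After this replacement, $\zeta-\gamma|d|^2$ is convex on $\mathbb R^m$, and $\zeta$ is evaluated by linear programming. Comparison with a short point of $\mathcal K^1$ gives a short bound on $|y'|$. Also $\zeta(d)\ge\phi''+\gamma|d-y'|^2$ on $\mathcal K^1$. Apply Theorem 2.1(iii) with error $\gamma4^{-b}$. □

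## 3. Directional derivatives under bounded rank jump

The algorithm of this section is numerical differentiation. What has to be proved is a bound on the step size that it needs.

Consider the convex penalty function

$$\Pi(t,y):=f(t,y)+M'\max_{i,j}\{0,\ g_i(t,y),\ |h_j(t,y)|\}.$$

A *near minimizer* at $t>0$ is a point that minimizes $\Pi(t,\cdot)$ over $[-1,1]^m$ with error at most $t^K$. For small $t$, $y(t)$ is a near minimizer, because $\Pi(t,\cdot)\ge L(t,\cdot,\lambda)\ge\phi(t)$ for any multiplier $\lambda$ at $y(t)$.

We call $(\bar y,\bar\lambda)$ an *approximate KKT pair* at $t$ if $\bar\lambda$ satisfies (2) and, at $(t,\bar y,\bar\lambda)$,

$$|\bar y|^2\le t,\quad \bar u\ge0,\quad |\nabla_y\tilde L|\le t^K,\quad g_i\le t^K,\quad |\bar u_ig_i|\le t^K,\quad |h_j|\le t^K\tag{3}$$

for all $i,j$.

**Lemma 3.1.** *There is a short number $C$ with the following property. If $0<t\le1/C$, $(\bar y,\bar\lambda)$ is an approximate KKT pair at $t$, and $\hat y$ is a near minimizer at $t$, then*

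$$|F(t,\hat y)-F(t,\bar y)|\le Ct^{k+1}.$$

*Proof.* Choose a short $C_1>0$ with $\gamma C_1^2/2>2M'+3$, and let $\sqrt t+C_1t\le\rho$.

For $|y|\le\rho$, put $V=\max\{0,g_i,|h_j|\}$. Then $\tilde g_i\le2V$ and $|h|^2\le qV$, so $\Pi(t,y)\ge\tilde L(t,y,\bar\lambda)$. By (3),

$$\tilde L(t,\bar y,\bar\lambda)\ge f(t,\bar y)-M't^K\ge\Pi(t,\bar y)-2M't^K.$$

Lemma 2.1 now gives

$$\Pi(t,y)\ge\Pi(t,\bar y)-(2M'+2)t^K+\tfrac\gamma2|y-\bar y|^2\qquad(|y|\le\rho).$$

Thus $\Pi(t,y)>\Pi(t,\bar y)+t^K$ on the sphere $|y-\bar y|=C_1t^{k+1}$. By convexity the same holds outside the sphere, so $\hat y$ lies inside it. Finally, $F$ has a short Lipschitz constant on the unit cube. □

The next lemma expresses approximate KKT pairs through at most $\kappa$ unknowns. Eliminating the variables in favour of a few multipliers is also the idea behind [5, 10].

**Lemma 3.2.** *Suppose that an instance satisfies A4$_\kappa$. There is a vector $\mathcal X(t,s)$ of rational functions, with $s$ of dimension at most $\kappa$, that has the following properties.*

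*(a) It is a quotient of integer polynomials whose degrees and coefficient lengths are $(N+k)^{O(1)}$.*

*(b) For some sequences $t_\nu\downarrow0$ and $s_\nu$, the value $\mathcal X(t_\nu,s_\nu)$ is defined and is an approximate KKT pair at $t_\nu$.*

*If $\kappa=0$, then $\psi_k$ exists and is a rational number of length $(N+k)^{O(1)}$.*

*Proof.* Take $t_\nu\downarrow0$ and vertices $\lambda^\nu$ of the multiplier sets at $y(t_\nu)$. The gradients of $h$ and of the $g_i$, $i\in J(u^\nu)$, are then independent at $(t_\nu,y(t_\nu))$. After passing to a subsequence, $J(u^\nu)=J$ is constant and $\lambda^\nu\to\lambda^*\in U$.

Choose $B\subseteq J$ so that, at the origin, the rows of $A:=(\nabla_yg_B;\nabla_yh)$ form a basis of the row space of $(\nabla_yg_J;\nabla_yh)$. By A4$_\kappa$, $|J\setminus B|\le\kappa$. For $s\in\mathbb R^{J\setminus B}$, let $\lambda^0(s)$ be the unique solution of

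$$\nabla_yL(0,\lambda)=0,\qquad u_{J\setminus B}=s,\qquad u_i=0\quad(i\notin J).$$

It exists because $\lambda^*$ shows that $\nabla_yf(0)$ lies in this row space. The map $\lambda^0$ is affine with short coefficients. Put $s_\nu=u^\nu_{J\setminus B}$ and $s^*=\lim s_\nu$, so that $\lambda^0(s^*)=\lambda^*$.

Let $\eta$ denote an increment of the components $(u_B,v)$, and let $X=(y,\eta)$. Consider the system

$$\nabla_y\tilde L(t,y,\lambda^0(s)+\eta)=0,\qquad g_B(t,y)=0,\qquad h(t,y)=0.$$

It holds at $t=0$, $X=0$ for all $s$. After clearing denominators it therefore reads

$$\mathcal A(s)X=\sum_{2a+|\beta|\ge2}R_{a\beta}(s)\,t^aX^\beta,\tag{4}$$

with short integer coefficients, where $|\beta|$ is the total degree. The matrix $\mathcal A(s^*)$ is a nonzero multiple of

$$\begin{pmatrix}2H(\lambda^*)&A^T\\A&0\end{pmatrix},$$

which is nonsingular. Near $(0,s^*)$ the implicit function theorem gives a locally unique analytic solution $X(t,s)=\sum_{j\ge1}X_j(s)t^j$. For large $\nu$, uniqueness gives

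$$X(t_\nu,s_\nu)=\big(y(t_\nu),\ \lambda^\nu-\lambda^0(s_\nu)\big).$$

Define $\mathcal X$ by truncating this series after degree $K+1$, adding $\lambda^0(s)$ to the multiplier part, and then adding $t^{K+1}$ to every component of $u$. At $(t_\nu,s_\nu)$ it differs from $(y(t_\nu),\lambda^\nu)$ by $O(t_\nu^{K+1})$, and its $u$-part is nonnegative for large $\nu$. This proves (b).

For (a), put $\Delta=\det\mathcal A$ and substitute $t=\Delta^2\tau$, $X=\Delta W$. Then (4) becomes

$$W=\sum_{2a+|\beta|\ge2}\Delta^{2a+|\beta|-2}\operatorname{adj}(\mathcal A)R_{a\beta}\,\tau^aW^\beta.\tag{5}$$

The right side has integer coefficients and degree at most $d=N^{O(1)}$ in $s$. In each component, the absolute values of its coefficients sum to at most a short number $C_2\ge1$.

Iteration of (5) from $0$ converges coefficientwise to a series $\sum_jW_j(s)\tau^j$ with integer polynomial coefficients. Induction, using $2a+|\beta|\ge2$, gives $\deg W_j\le(2j-1)d$. Measure a series by the sum of the absolute values of its coefficients, giving weight $C_2^{-2j}$ to $\tau^j$. This norm is submultiplicative. If every component of $W$ has norm at most $1/C_2$, so does every component of the right side of (5). Hence the coefficients of $W_j$ are at most $C_2^{2j-1}$ in absolute value. Since $X_j=W_j/\Delta^{2j-1}$, (a) follows.

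If $\kappa=0$, there is no variable $s$. The function $y(t)$ and the $y$-part of $X(t)$ are semialgebraic and agree at all $t_\nu$ with $\nu$ large. They therefore agree for all small $t\ge0$. The last assertion follows from the bounds on the $X_j$. □

**Theorem 3.1.** *Suppose that an instance satisfies A4$_\kappa$ for a given $\kappa$, and that $\psi_k$ exists. Then $\psi_k$ can be computed with error $2^{-b}$ in time*

$$(N+k)^{O(\kappa+1)}\,b^{O(1)}.$$

*Under CRCQ, $\psi_k$ always exists and can be computed exactly in time $(N+k)^{O(1)}$.*

*Proof.* Let $\Gamma\subset\mathbb R^2$ consist of the points $(t,F(t,\bar y))$, $t>0$, for which $(\bar y,\bar\lambda)=\mathcal X(t,s)$ is an approximate KKT pair for some $s$. Express the matrix inequality in (2) by leading principal minors. Then $\Gamma$ has an existential description with at most $\kappa$ quantified variables. The number, degrees and coefficient lengths of the polynomials in it are $(N+k)^{O(1)}$. The fibres of $\Gamma$ are uniformly bounded for $t\le1$ and are nonempty at the points $t_\nu$.

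Apply Theorem 2.1(iv). Let $P(t,\xi)$ be the squarefree part of the product of the resulting nonzero polynomials. The properties of the fibres show that $P$ depends on $\xi$. The resultant of $P$ and $\partial_\xi P$ is a nonzero integer polynomial in $t$, divisible by the leading coefficient of $P$ in $\xi$. The usual bounds for factors, resultants and roots of integer polynomials give numbers

$$T=(N+k)^{O(\kappa+1)},\qquad 2^{-T}\le\varrho\le1/C,$$

such that:

- $\deg P\le T$;
- the resultant has no complex zero with $0<|t|<2\varrho$;
- all roots of $P(t,\cdot)$ have modulus at most $2^T$ when $|t|=\varrho$.

Over $(0,\varrho]$, the real roots of $P$ form disjoint continuous branches, and $\Gamma$ is a union of such branches and of bands between them. Hence one branch $\chi(t)$ lies in the closure of the fibre of $\Gamma$ for *every* $t\in(0,\varrho]$. By Lemma 3.1, every near minimizer satisfies

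$$|F(t,\hat y)-\chi(t)|\le Ct^{k+1}\qquad(0<t\le\varrho).\tag{6}$$

For some integer $e\le T$, the function $\chi(\sigma^e)$ continues holomorphically to $0<|\sigma|^e<2\varrho$. It is algebraic and is bounded along the positive axis, so it is also holomorphic at $0$. Cauchy's estimates give

$$\chi(t)=\sum_{j\ge0}\chi_jt^{j/e},\qquad|\chi_j|\le2^T\varrho^{-j/e}.$$

Take $\hat y=y(t)$ in (6) and let $t\downarrow0$. The terms of $\chi$ with exponent at most $k$ must add up to $\sum_{j\le k}\psi_jt^j$. Summing the remaining geometric series, we obtain

$$\Big|F(t,\hat y)-\sum_{j\le k}\psi_jt^j\Big|\le2^{T(k+2)+2}\,t^{k+1/T}\qquad(0<t\le2^{-2T})\tag{7}$$

for every near minimizer.

The algorithm uses only the numerical bound $T$. For a step $t_0$, it computes near minimizers $\hat y^j$ at $jt_0$, $1\le j\le k$, by Theorem 2.1(iii). With $\hat y^0=0$, it returns

$$\frac1{k!\,t_0^k}\sum_{j=0}^k(-1)^{k-j}\binom kjF(jt_0,\hat y^j).$$

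If $kt_0\le2^{-2T}$, then by (7) the error is at most $2^{T(k+2)+2}(2k)^{k+1}t_0^{1/T}$. A step with $\log_2(1/t_0)=b(N+k)^{O(\kappa+1)}$ therefore suffices.

For $\kappa=0$, Lemma 3.2 bounds the denominator of $\psi_k$. Continued fractions then recover $\psi_k$ from an approximation with polynomially many digits. □

**Remark 3.1.** The proof does not use the quadratic program of [12, Theorem 5.1]. That program depends on a multiplier $d_u$ of the first-order quadratic program, and the choice of $d_u$ matters. Consider

$$\min_y\ \tfrac12(y-t)^2\quad\text{s.t.}\quad y\le0,\quad y+t^2\le0.$$

CRCQ holds, $U=\{0\}$, and $y(t)=-t^2$ for $t\ge0$. Both $(1,0)$ and $(0,1)$ are extreme choices of $d_u$. The first leads to the inconsistent constraints $d_y=0$ and $1+d_y\le0$.

## 4. Properties of the sign problem

The following problem describes the complexity of derivatives when the rank jump is unrestricted.

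**SIGN.** *Given rational quadratics $Q_1,\dots,Q_r$ with positive definite Hessians and a rational linear form $c$, decide whether $c(w^*)>0$, where $w^*$ is the unique minimizer of $\max_iQ_i$.*

If $c\ne0$, a linear change of variables makes $c(w)=w_1$. We first show that the coefficients may be supplied by a circuit. The use of convex constraints to carry out circuit computations follows Tarasov and Vyalyi [20].

**Lemma 4.1.** *Let $\theta_1,\dots,\theta_n\in[-1,1]$ be defined by $\theta_j=P_j(\theta_1,\dots,\theta_{j-1})$, where the $P_j$ are given rational polynomials of degree at most two. Let $Q_i(\alpha,Y)$, $\alpha\in\mathbb R^n$, be given rational quadratics with $\nabla^2_{YY}Q_i\succ0$, and let $Y^*$ minimize $\max_iQ_i(\theta,\cdot)$. One can construct in polynomial time a maximum of rational quadratics with positive definite Hessians whose minimizer is $(\theta,Y^*)$.*

*Proof.* The inequality $Q_1(\theta,Y^*)\le\max_iQ_i(\theta,0)$ gives a short bound on $|Y^*|$. We can therefore compute a short $B\ge1$ such that:

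- every $Q_i+B|\alpha|^2$ has a positive definite Hessian (use Schur complements);
- every $\pm P_l+B\sum_{j<l}\alpha_j^2$ is convex;
- the first partial derivatives of the $P_l$ at $\theta$, and of the $Q_i$ at $(\theta,Y^*)$, are at most $B$ in absolute value.

For $j=n,\dots,1$, define the short numbers $a_j=B+B\sum_{l>j}c_l$ and $c_j=3na_j$. Every piece of

$$\Psi(\alpha,Y):=\max_iQ_i(\alpha,Y)+\sum_ja_j\alpha_j^2+\max_lc_l|\alpha_l-P_l(\alpha)|$$

has a positive definite Hessian.

Some convex combination of the gradients of the active $Q_i$ at $(\theta,Y^*)$ has the form $(\xi,0)$, with $|\xi|_\infty\le B$. Define, for $j=n,\dots,1$,

$$\beta_j=-\xi_j-2a_j\theta_j+\sum_{l>j}\beta_l\,\partial_jP_l(\theta).$$

Induction gives $|\beta_j|\le3a_j=c_j/n$. All pieces of the last maximum in $\Psi$ are active at $\theta$, and $\sum_l|\beta_l|/c_l\le1$. Hence $\sum_l\beta_l\nabla(\alpha_l-P_l)$ is a convex combination of their gradients. By the definition of $\beta$, we get $0\in\partial\Psi(\theta,Y^*)$. □

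A *circuit* computes integers from the constant $1$ by addition, subtraction and multiplication.

**Theorem 4.1.** *Each of the following problems reduces to SIGN in polynomial time.*

*(a) Solvability of a system $Ax<d$ whose integer coefficients are given by a circuit. The case $A=0$ is PosSLP.*

*(b) Deciding whether the maximizing player in a mean payoff game, with integer weights in binary, can secure a nonnegative mean payoff from a given vertex.*

*(c) Deciding whether finitely many rational ellipsoids have empty intersection.*

*In turn, SIGN reduces in polynomial time to exact feasibility of rational second-order cone programs.*

*Proof.* **(a)** Represent each value of the circuit as a fraction $a/e$ with $|a|\le1$ and $0<e\le1$. For a sum or difference use the pair $\big((a_1e_2\pm a_2e_1)/2,\ e_1e_2/2\big)$. For a product use $(a_1a_2,e_1e_2)$. Further products bring all coefficients to a common denominator. Thus the entries of a positive multiple $(\bar A,\bar d)$ of $(A,d)$ occur in a sequence $\theta$ as in Lemma 4.1. Apply that lemma to

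$$x_0^2+|x|^2+\max\big\{-x_0,\ \max_i(\bar A_ix-\bar d_ix_0)\big\}.$$

If $Ax<d$ is solvable, the minimum is negative, so $x_0^*>0$. Otherwise the maximum is nonnegative everywhere, and the minimizer is $0$.

**(b)** We use exponential coefficients, as in Schewe [18] and Allamigeon et al. [2]. Let the game have $n$ vertices, no parallel edges, weights $|w_{ij}|\le W$ and initial vertex $o$. Put $T=(2n)^n$ and consider

$$\begin{aligned}
&x_o>2(2nT^W)^n,\\
&x_i<1+T^{w_{ij}}x_j&&\text{for each edge $(i,j)$ leaving a vertex of Min},\\
&x_i<1+\textstyle\sum_jT^{w_{ij}}x_j&&\text{for each vertex $i$ of Max},
\end{aligned}$$

where the sum runs over the successors of $i$. After multiplication by $T^W$, repeated squaring presents this system in the form (a).

If Max wins, there is a positional winning strategy [9]. In the graph restricted by this strategy, all cycles reachable from $o$ have nonnegative weight. For a reachable vertex $i$, let $\xi_i$ be the least weight of a finite, possibly empty, path from $i$. Then $\xi_i\le w_{ij}+\xi_j$ on the retained edges. Put $x_i=CT^{\xi_i}$ at reachable vertices and $x_i=0$ elsewhere. For large $C$ this solves the system.

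Conversely, given a solution, let Max choose a successor with the largest term $T^{w_{ij}}x_j$. If $x_i\ge2$, every retained edge $(i,j)$ satisfies $x_i<2nT^{w_{ij}}x_j$. The bound on $x_o$ then gives $x_i\ge2$ at all reachable vertices. Multiplying around a reachable simple cycle of weight $w$ gives $1<T^{1+w}$. Hence $w\ge0$, and Max wins.

**(c)** Write the ellipsoids as $\{Q_i\le0\}$, and put $Q=\max_iQ_i$ and $\mu=\min Q$. The pieces of

$$s^2+\max\{Q(w),\ 2Q(w)-s\}$$

have positive definite Hessians. At its minimizer $Q(w)=\mu$, and $s$ minimizes $s^2+\max\{0,\mu-s\}$. Thus $s^*>0$ exactly when $\mu>0$.

**The last assertion.** Write each $Q_i$ as an affine function plus a positive rational combination of squares of rational linear forms. Since $\ell^2\le\sigma$ is equivalent to $|(2\ell,\sigma-1)|\le\sigma+1$, minimizing $\max_iQ_i$ is a rational second-order cone program. It is strictly feasible and attains its minimum. By conic duality [1], its primal-dual optimal pairs exist and are described by feasibility together with a zero duality gap. Add a variable $\eta$ and the constraint $|(2,w_1-\eta)|\le w_1+\eta$. The resulting system is feasible exactly when $w_1^*>0$. □

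## 5. Directional derivatives under arbitrary rank jump

To reduce a derivative of order $k$ to SIGN, we reproduce the solution path to that order by a maximum of strongly convex quadratics. Two obstacles arise. First, A3 gives curvature only to certain combinations of the data. Second, auxiliary variables for the higher degree terms must receive curvature without disturbing the solution. The next two lemmas remove these obstacles.

**Lemma 5.1.** *Given rational matrices $H_i\succeq0$ and a rational $\gamma>0$, one can compute in polynomial time a rational $\varepsilon>0$ and a finite set $\mathcal W$ of nonzero rational vectors with the following property. Put*

$$\mathcal V(E):=\big(\max_i\operatorname{tr}H_i\big)\,\max\Big\{0,\ \max_{w\in\mathcal W}\frac{-w^TEw}{|w|^2}\Big\}.$$

*If a convex combination $H$ of the $H_i$ satisfies $H\succeq\gamma I$, then*

$$\langle H-\varepsilon I,E\rangle+\mathcal V(E)\ge0\qquad\text{for all symmetric }E.$$

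*Proof.* Symmetric Gaussian elimination gives short vectors $d_1,\dots,d_n$, with $|d_j|\le1$, such that each $H_i$ is a nonnegative combination of the matrices $d_jd_j^T$. Let $\mathcal W$ consist of the nonzero vectors $d_j\pm d_l$, with $j=l$ allowed.

Write $H=\sum_j\eta_jd_jd_j^T$ with $\eta\ge0$. The terms with $\eta_j<\gamma/n$ have total trace less than $\gamma$, so the remaining $d_j$ span the space. Let the columns of $P$ be a basis chosen among them. Then $H-\frac\gamma nPP^T$ is a nonnegative combination of the $d_jd_j^T$, and

$$\tfrac\gamma nPP^T-\varepsilon I=P\Big(\tfrac\gamma nI-\varepsilon(P^TP)^{-1}\Big)P^T.$$

Cramer's rule gives one short bound for the entries of $(P^TP)^{-1}$, valid for all such bases. Choose $\varepsilon$ so that the middle matrix is always diagonally dominant with nonnegative diagonal. Such a matrix is a nonnegative combination of the matrices $(e_j\pm e_l)(e_j\pm e_l)^T$; see [4]. Hence $H-\varepsilon I$ is a nonnegative combination of the $ww^T$, $w\in\mathcal W$.

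Let $\sigma$ be the second factor in $\mathcal V(E)$. Then $w^T(E+\sigma I)w\ge0$ for all $w\in\mathcal W$. Therefore

$$\langle H-\varepsilon I,E\rangle\ge-\sigma\operatorname{tr}(H-\varepsilon I)\ge-\mathcal V(E).\qquad\square$$

In the next lemma, $\mathbb C^r$ is identified with $\mathbb R^{2r}$. The auxiliary variables move on circles, so a strongly convex quadratic vanishes at their intended values.

**Lemma 5.2.** *Let an order $k$, a rational $\varepsilon>0$ and rational polynomials $R_i(z)$ be given, all of whose terms have degree between $3$ and $2D$. One can construct in polynomial time a smooth map $\alpha(z)\in\mathbb C^r$, a rational $\delta>0$ and a maximum $G(z,a)$ of rational quadratics, where $a\in\mathbb C^r$, with the following properties.*

*(a) For every rational polynomial $P(z)$ of degree at most $2D$, and for $P=t^k$, one can compute in polynomial time a rational real-linear form $[P]$ with $[P](\alpha(z))=P(z)+O(|z|^K)$.*

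*(b) $|[R_i](a)|\le\delta|a|_\infty$ for all $i$ and $a$.*

*(c) $G(z,\alpha(z))=0$ and $G(z,a)\ge2\delta|a-\alpha(z)|_\infty$.*

*(d) Every piece of $\varepsilon|y|^2+G$ has a positive definite Hessian with respect to $(y,a)$.*

*Proof.* Let $\mathcal L$ be the set of sums of at most $2D$ coordinates of $z$, with repetitions allowed. By polarization, a monomial of degree $e\le2D$ is an explicit rational combination of the powers $\ell^e$, $\ell\in\mathcal L$. List the forms $j\ell$, with $0\le j<K$ and $\ell\in\mathcal L$, as $\ell_1,\dots,\ell_r$. For a rational $\omega\ge1$ to be chosen below, put

$$\alpha_\nu(z):=\frac1{1-\mathrm i\,\omega\ell_\nu(z)}.$$

Inverting a Vandermonde matrix gives short numbers $c_{ej}$, $0\le e,j<K$, such that $\sum_jc_{ej}j^{e'}$ equals $1$ for $e'=e$ and $0$ for every other $e'\in\{0,\dots,K-1\}$. The geometric series gives

$$\ell(z)^e=\omega^{-e}\operatorname{Re}\Big(\mathrm i^{-e}\sum_{j<K}\frac{c_{ej}}{1-\mathrm i\,\omega j\ell(z)}\Big)+O(|z|^K)\qquad(e<K).$$

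Powers with $e\ge K$ are absorbed in the error. This proves (a). It also gives $|[R_i](a)|\le B\omega^{-3}|a|_\infty$, with a short $B\ge1$ independent of $\omega$. Thus (b) holds with $\delta=B\omega^{-3}$.

Write $|\xi|_1=|\operatorname{Re}\xi|+|\operatorname{Im}\xi|$ for complex $\xi$, and define

$$G(z,a):=\delta\sum_\nu\big(|a_\nu|^2-\operatorname{Re}a_\nu\big)+3r\delta\max_\nu\big|(1-\mathrm i\,\omega\ell_\nu(z))a_\nu-1\big|_1.$$

The convex function $|\xi|^2-\operatorname{Re}\xi$ vanishes at $\alpha_\nu(z)$, and its gradient there has norm one. So the first term is at least $-r\delta|a-\alpha(z)|_\infty$. Since $|1-\mathrm i\,\omega\ell_\nu|\ge1$, the second term is at least $3r\delta|a-\alpha(z)|_\infty$. Both terms vanish at $a=\alpha(z)$. This proves (c).

Put $B_1=12rDK$. The quadratic part in $(y,a)$ of any piece of $\varepsilon|y|^2+G$ is at least

$$\varepsilon|y|^2+\delta|a|^2-\delta\omega B_1|y|\,|a|.$$

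This is positive away from $0$ if $\delta\omega^2B_1^2<4\varepsilon$. Since $\delta\omega^2=B/\omega$, any short $\omega\ge1$ with $\omega>BB_1^2/(4\varepsilon)$ gives (d). □

**Lemma 5.3.** *From an instance and an order $k$, one can construct in polynomial time rational linear forms $c_1,c_2$ and a maximum $\Phi(t,Y)$ of rational quadratics whose Hessians in $Y$ are positive definite, such that the minimizer $Y(t)$ of $\Phi(t,\cdot)$ satisfies*

$$c_1(Y(t))=\psi(t)+O(t^{k+1}),\qquad c_2(Y(t))=t^k+O(t^{k+1})\qquad(t\downarrow0).$$

*Proof.* Let $p_i$ run through the polynomials $\tilde f$, $\tilde f+M'\tilde g_j$ and $\tilde f\pm M'h_j$. Write

$$p_i=y^TH_iy+l_i(t,y)+R_i(z).$$

Here $R_i$ collects the terms of degree at least three, and $l_i$ has degree at most two and is affine in $y$. By A5, $H_i\succeq0$. Apply Lemma 5.1 with the $\gamma$ of Lemma 2.1, and then apply Lemma 5.2.

Let $Y=(y,Z,a)$, where the symmetric matrix variable $Z$ stands for $yy^T$, as in Shor's relaxation. Define

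$$\begin{aligned}\Phi(t,Y):={}&\max_i\big\{\langle H_i,Z\rangle+l_i(t,y)+[R_i](a)\big\}+\mathcal V(Z-yy^T)\\&+\varepsilon\big(|y|^2-\operatorname{tr}Z\big)+G(z,a)+\big|Z-[yy^T](a)\big|^2,\end{aligned}$$

where $[yy^T]$ is formed entrywise. Only three maxima occur, so $\Phi$ has polynomially many pieces. The pieces of the first term are affine in $Y$, and those of the second are convex quadratics. Lemma 5.2(d) and the final square show that every piece of $\Phi$ has a positive definite Hessian in $Y$.

Let $t>0$ be small and let $\lambda$ be a multiplier at $y(t)$. By the choice of $M'$, $\tilde L(\cdot,\lambda)$ is a convex combination $\sum_i\pi_ip_i$. Moreover, $\sum_i\pi_iH_i=H(\lambda)\succ\gamma I$. Bound the first maximum from below by this combination. Lemma 5.1 with $E=Z-yy^T$, and Lemma 5.2(a)–(c), give

$$\Phi(t,Y)\ge\tilde L(t,y,\lambda)+\delta|a-\alpha(z)|_\infty-O(|z|^K),$$

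uniformly in $Z$, $a$ and $\lambda$. By (1), Lemma 2.1 and $y(t)=O(t)$, it follows that

$$\Phi(t,Y)\ge\phi(t)+\tfrac\gamma2|y-y(t)|^2+\delta|a-\alpha(z)|_\infty-O(t^K)\qquad\text{if }|y-y(t)|\le t.\tag{8}$$

On the other hand, $\max_ip_i(t,y(t))=\phi(t)$. The point $Y^0=\big(y(t),\,y(t)y(t)^T,\,\alpha(t,y(t))\big)$ therefore satisfies

$$\Phi(t,Y^0)=\phi(t)+O(t^K).$$

By convexity, $\Phi\le\Phi(t,Y^0)$ on the segment from $Y^0$ to $Y(t)=(\hat y,\hat Z,\hat a)$. Since $K>2$, (8) shows that for small $t$ no point of this segment has $|y-y(t)|=t$. Hence (8) applies to $Y(t)$ and gives

$$\hat y=y(t)+O(t^{k+1}),\qquad\hat a=\alpha(t,\hat y)+O(t^K).$$

The forms $c_1(Y)=[F](a)$ and $c_2(Y)=[t^k](a)$ have the required properties. □

We now prove the main result. Its instances satisfy A1–A3 and A5, with no restriction on the rank jump.

**Theorem 5.1.**

*(a) From an input of SIGN one can construct, in polynomial time, two instances with quadratic data. In the first, $y''$ exists, and a designated coordinate of it equals $1$ if the answer is yes and $0$ otherwise. In the second, $\phi'''$ exists, and it equals $0$ if the answer is yes and $1$ otherwise.*

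*(b) From an instance, an order $k$ for which $\psi_k$ exists, and a rational number $\vartheta$, one can construct in polynomial time an input of SIGN whose answer is yes if $\psi_k>\vartheta$ and no if $\psi_k<\vartheta$.*

*(c) The following problems are equivalent under polynomial-time Turing reductions:*

1. *SIGN;*
2. *finding a coordinate of $y''$, for quadratic data, given that it exists and is $0$ or $1$;*
3. *finding $\phi'''$, for quadratic data, given that it exists and is $0$ or $1$;*
4. *given an instance and $k,b$ such that $\psi_k$ exists, computing with error $2^{-b}$ the point of $[-2^b,2^b]$ nearest to $\psi_k$.*

*Proof.* **(a)** The case $c=0$ is trivial, so let $c(w)=w_1$ and $Q=\max_iQ_i$. Multiply $Q$ by a short positive number so that the quadratic part of every $Q_i$ is at least $|w|^2$. Put $Q_i^t(w)=t^2Q_i(w/t)$, which is a quadratic polynomial in $(t,w)$. For $t>0$, the minimizer of $Q^t=\max_iQ_i^t$ is $tw^*$.

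The first instance has the variables $y=(w,\xi,\tau,s)$:

$$\begin{aligned}\min\ s\quad\text{s.t.}\quad&Q_i^t(w)+\xi^2+\tau^2\le s&&\text{for all }i,\\&Q_i^t(w)+\xi^2+\tau^2+w_1(\tau-\xi)\le s&&\text{for all }i,\\&\tau=t^2.\end{aligned}\tag{9}$$

The left side of each inequality has a positive definite Hessian in $(w,\xi,\tau)$. Thus A5 holds, and the origin is optimal at $t=0$. Increasing $s$ verifies A2. At the origin all inequality gradients equal $-e_s$, and the inequality multipliers sum to one. The vectors in A3 therefore have zero $s$-component, and A3 holds.

For $t>0$, problem (9) amounts to minimizing

$$Q^t(w)+\xi^2+\max\{0,\ w_1(t^2-\xi)\}.$$

If $w_1^*\le0$, the point $(tw^*,0)$ minimizes all three terms, so $\xi(t)=0$.

Suppose that $w_1^*>0$. Whenever $w_1>2t^2$, the sum of the last two terms has minimum $t^4$ over $\xi$, attained at $\xi=t^2$. For $0<t<w_1^*/2$, the point $(tw^*,t^2)$ is therefore a local minimizer, and by convexity a global one. So $\xi(t)=t^2$ for small $t$. In both cases $y(t)$ is a polynomial for small $t\ge0$, and $\xi''$ has the stated value.

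For the second instance put $\bar Q(w)=Q(w)+\max\{0,w_1\}$, $\mu=\min Q$ and $\bar\mu=\min\bar Q$. Then $\bar\mu\ge\mu$, with equality exactly when $w_1^*\le0$. Minimize $s$ over $(w,\bar w,\tau,s)$ subject to

$$2Q^t(w)+\bar Q^t(\bar w)+t\tau\le s,\qquad Q^t(w)+2\bar Q^t(\bar w)\le s,\qquad\tau=t^2,$$

with one inequality for each piece. Every piece has a positive definite Hessian in $(w,\bar w)$. The assumptions are checked as before, since the vectors in A3 have zero $s$- and $\tau$-components. Both left sides are minimized at the same point, so

$$\phi(t)=t^2(\mu+\bar\mu)+\max\{t^2\mu+t^3,\ t^2\bar\mu\}\qquad(t>0).$$

Thus $\phi'''=1$ if $\bar\mu=\mu$, and $\phi'''=0$ otherwise.

**(b)** Form $k$ independent copies of the program, with parameters $t,2t,\dots,kt$ and variables $y^1,\dots,y^k$, and add their objectives. This product satisfies A1–A3 and A5. With $y^0=0$, take as its polynomial $F$ the expression

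$$\frac1{k!}\sum_{j=0}^k(-1)^{k-j}\binom kjF(jt,y^j).$$

Along the solution this equals $\psi_kt^k+o(t^k)$. Apply Lemma 5.3 to the product, and put $c=c_1-\vartheta c_2$. Then

$$c(Y(t))=(\psi_k-\vartheta)t^k+o(t^k).\tag{10}$$

A point minimizes $\Phi(t,\cdot)$ exactly when zero is a convex combination of the $Y$-gradients of the active pieces. Hence the condition $c(Y(t))>0$ is given by an existential formula of polynomial length and degree at most three. By Theorem 2.1(iv), it is a Boolean combination of sign conditions on integer polynomials in $t$ whose coefficient lengths are at most exponential in the input length.

Cauchy's lower bound for nonzero roots now gives an explicit, polynomially bounded $n$ such that the truth value of $c(Y(t))>0$ is constant on $(0,2^{-2^n}]$. Apply Lemma 4.1 with $\theta_1=1/4$, $\theta_{j+1}=\theta_j^2$ and $t=\theta_n=2^{-2^n}$. By (10), the resulting input of SIGN has the required answer.

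**(c)** Part (a) reduces problem 1 to problems 2 and 3, and these are special cases of problem 4. Part (b) solves problem 4 by bisection with $O(b)$ calls to SIGN. If a threshold equals $\psi_k$, either answer retains $\psi_k$ in the closed search interval. □

By Theorem 4.1, an algorithm that approximated every second derivative lying in $[0,1]$ with error $1/3$ in polynomial time would solve PosSLP, mean payoff games and exact ellipsoid intersection in polynomial time.

The same obstruction appears in the bilevel application proposed in [12]. Take (9) as the lower level, and let the leader minimize $t^2/2-\xi$ over the single variable $t\ge0$. Near $0$, the leader's objective is $-t^2/2$ if the answer to SIGN is yes, and $t^2/2$ otherwise. The second-order test is conclusive in both cases, but carrying it out is as hard as SIGN.

The section ends with an example showing that the exponent in Theorem 3.1 has the right order of growth.

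**Example 5.1.** *For all $n\ge2$ and $r\ge1$ there is an instance with quadratic data, length $(nr)^{O(1)}$ and rank jump at most $r+1$, in which a coordinate of the solution has second derivative at least $2^{n^r}$.*

Let $w=(w^1,\dots,w^r)\in(\mathbb R^n)^r$ and $w^0_n:=1/8$, and put

$$q_j(w)=w_n^{j-1}-w_1^j-\sum_{l<n}w_l^jw_{l+1}^j,\qquad Q(w)=\tfrac12|w|^2+\tfrac14\sum_{j=1}^r\max\{0,q_j(w)\}.$$

The function $Q-\frac14|w|^2$ is convex. Let $A$ be the adjacency matrix of the path on $n$ vertices, whose operator norm is less than $2$. At the minimizer $w^*$ there are numbers $\lambda_j\in[0,1/4]$, with $\lambda_{r+1}=0$, such that

$$(I-\lambda_jA)w^j=\lambda_je_1-\lambda_{j+1}e_n.\tag{11}$$

Here $\lambda_j>0$ implies $q_j\ge0$, and $q_j>0$ implies $\lambda_j=1/4$. Write $a_j=w_n^j$ at this point.

We show by backward induction that $w^j\ge0$. If $\lambda_{j+1}=0$, this follows from (11) and the Neumann series. If $\lambda_{j+1}>0$, then $q_{j+1}\ge0$ gives $a_j\ge0$. The Neumann series for the first $n-1$ equations of (11) then gives $w^j\ge0$. Consequently,

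$$\lambda_j\le w_1^j\le a_{j-1}\qquad\text{whenever }\lambda_j>0.$$

Next suppose that $a_{j-1}>0$. If $\lambda_j=0$, then (11) and $w^j\ge0$ force $w^j=0$, so $q_j>0$, a contradiction. Thus $\lambda_j>0$. Also $a_j>0$, because $a_j\ge\lambda_{j+1}$ if $\lambda_{j+1}>0$, and $a_j\ge\lambda_j^n$ otherwise. Finally, (11) gives

$$a_j\le\lambda_j\sum_{e\ge n-1}(2\lambda_j)^e\le(2\lambda_j)^n\le(2a_{j-1})^n.$$

Hence $4a_j\le(4a_{j-1})^n$. Since $4a_0=1/2$, we obtain $0<a_r\le2^{-n^r}$.

Now put $q_j^t(w)=t^2q_j(w/t)$ and minimize, subject to $\tau=t^2$,

$$\sum_{j=1}^r\Big[\tfrac14|w^j|^2+\tfrac14\max\{0,q_j^t(w)\}\Big]+\Big[\tfrac14|w|^2+\xi^2+\max\{0,\ t\tau-w_n^r\xi\}\Big].$$

Replace each of the $r+1$ brackets by an epigraph variable and two convex quadratic inequalities. Increasing the epigraph variables verifies A2. The two multipliers of each bracket sum to one, so the Hessian of the Lagrange function is positive definite in $(w,\xi)$, and A3 follows. At the origin, the two gradients of a bracket coincide, while those of different brackets and of the equation are independent. The rank jump is therefore at most $r+1$.

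For $t>0$ the objective equals

$$t^2Q(w/t)+\xi^2+\max\{0,\ t^3-w_n^r\xi\}.$$

Comparison with the point $(tw^*,t^2/a_r)$ gives $\frac14|w(t)-tw^*|^2\le t^4/a_r^2$. Thus $w_n^r(t)=a_rt+O(t^2)$. Minimizing over $\xi$ gives, for small $t$,

$$\xi(t)=\min\Big\{\frac{t^3}{w_n^r(t)},\ \frac{w_n^r(t)}2\Big\}=\frac{t^2}{a_r}+O(t^3).$$

Therefore $\xi''=1/a_r\ge2^{n^r}$.

For $\kappa=r+1$ and $n\ge r$, the integer part of $\xi''$ has $N^{\Omega(\kappa)}$ binary digits. Any algorithm that writes it in binary needs that much time. This lower bound uses no complexity assumption.

## 6. Conclusion

For convex programs with rational polynomial data of fixed degree, at a given rational solution satisfying MFCQ and the strong second-order condition, the rank jump governs the cost of sensitivity analysis. If it is bounded, every existing directional derivative can be approximated in polynomial time. If it is unrestricted, $y'$ and $\phi''$ remain tractable, whereas $y''$ and $\phi'''$ already carry the full difficulty of all higher orders, in the sense of Theorem 5.1.

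The hardness statements of Theorem 5.1 are reductions. We have not proved that SIGN lies outside polynomial time, nor that it is equivalent to PosSLP. Convexity is used in all the upper bounds, and the case in which only A1–A3 hold is not settled here.
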